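# A Short Proof of Locally Uniform Convergence in Extended Probability of Sub-Gradients of Convex Functions with a Differentiable Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kemp (2020) showed that when finite random convex functions on an open convex subset of $\mathbb{R}^d$ converge point-wise in probability to a non-random differentiable function, their jointly measurable sub-gradients converge to its gradient in extended probability, uniformly on compact sets. I obtain this convergence from one elementary inequality and a finite covering, without using any convergence or continuity theorem for convex functions. The only theorem quoted is the measurable projection theorem. It serves solely for the measurability assertion, and an example shows that it cannot be avoided there.

*JEL Classification:* C10.

*Keywords:* Convex functions, sub-gradients, uniform convergence, convergence in probability, measurable projection

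## 1. Introduction

Estimators such as least absolute deviations minimize a random objective function that is convex but not smooth. For such functions, point-wise convergence in probability implies uniform convergence in probability on compact sets. Andersen and Gill (1982, Theorem II.1) derive this from Theorem 10.8 of Rockafellar (1970) by a diagonal subsequence argument, and Pollard (1991) proves it directly using a finite grid. Niemiro (1992) also uses finite grids to compare convex functions and their sub-gradients, under Lipschitz conditions. Kemp (2020, Theorem 1) builds on the Andersen–Gill theorem to show that measurable sub-gradients converge uniformly on compact sets whenever the limit is differentiable. The non-random counterpart of his result is Lemma 3.10 of Seijo and Sen (2011), which extends Theorem 25.7 of Rockafellar (1970).

This note proves Kemp's theorem, under the same hypotheses, without first establishing uniform convergence of the functions. I subtract the linear part of the limit at a point $x$. All sub-gradients near $x$ are then bounded in terms of the function values at the center and vertices of a single cube. Only finitely many values are involved, so point-wise convergence in probability applies to the bound directly. The bound itself is the classical one used to show that convex functions are locally Lipschitz; see Roberts and Varberg (1974). My contribution is the observation that it can replace all of the convex analysis on which the theorem previously rested.

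Section 2 states the theorem and compares the proofs, Section 3 specializes the argument to local quadratic expansions, and Section 4 concludes. The complete proof is in Appendix A.

## 2. Framework and Main Result

Fix a probability space $(\Omega,\mathcal F,P)$. Let $\mathcal F^u$ be the universal completion of $\mathcal F$, that is, the intersection of its completions under all probability measures on $(\Omega,\mathcal F)$. Let $P^u$ be the unique extension of $P$ to $\mathcal F^u$. Borel σ-algebras are written $\mathcal B(\cdot)$, the Euclidean norm is $\|\cdot\|$, and $B(x,r)$ is the open ball with center $x$ and radius $r$. I use the following standard fact; see Cohn (2013, Proposition 8.4.4).

**Projection theorem.** *If $E\in\mathcal B(\mathbb R^d)\otimes\mathcal F$, then $\{\omega:(\theta,\omega)\in E\text{ for some }\theta\}\in\mathcal F^u$.*

A vector $s$ is a sub-gradient of a convex function $\lambda:\Theta\to\mathbb R$ at $\theta$ if

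$$\langle s,y-\theta\rangle\le\lambda(y)-\lambda(\theta),\quad\forall y\in\Theta. \tag{1}$$

The gradient satisfies (1) wherever it exists. A measurable sub-gradient of a random convex function $\lambda_n$ is a $\mathcal B(\Theta)\otimes\mathcal F$-measurable map $\nabla^\dagger\lambda_n:\Theta\times\Omega\to\mathbb R^d$ whose value at each $(\theta,\omega)$ is a sub-gradient of $\lambda_n(\cdot,\omega)$ at $\theta$. The argument $\omega$ is usually suppressed.

**Theorem 1** (Kemp, 2020). *Let $\Theta\subseteq\mathbb R^d$ be non-empty, open and convex. For $n\ge1$, let $\lambda_n:\Theta\times\Omega\to\mathbb R$ be $\mathcal B(\Theta)\otimes\mathcal F$-measurable and convex in $\theta$ for every $\omega$. Let $\lambda_0:\Theta\to\mathbb R$ be convex, with $\lambda_n(\theta)\to\lambda_0(\theta)$ in probability for every $\theta\in\Theta$. Assume that:*

(i) *for every $n\ge 1$, $\nabla^\dagger\lambda_n$ is a measurable sub-gradient of $\lambda_n$;*

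(ii) *$\lambda_0$ is differentiable on $\Theta$.*

*Given a non-empty compact set $\Gamma\subset\Theta$, put $Z_n=\sup_{\theta\in\Gamma}\|\nabla^\dagger\lambda_n(\theta)-\nabla\lambda_0(\theta)\|$. Then:*

(a) *each $Z_n$ is finite and $\mathcal F^u/\mathcal B(\mathbb R)$-measurable;*

(b) *$P^u(Z_n>\varepsilon)\to0$ for every $\varepsilon>0$.*

**Remark 1.** I know of two other routes to part (b). Kemp's proof encloses the sub-gradients between forward and backward difference quotients. It controls these by the Andersen–Gill theorem and by uniform continuity of $\nabla\lambda_0$ on an enlargement of $\Gamma$, which rests on Corollary 25.5.1 of Rockafellar (1970). Finiteness of $Z_n$ takes a separate argument.

The other route extracts from any subsequence a diagonal subsequence that converges almost surely on a countable dense set. It then applies Theorem 10.8 of Rockafellar (1970) and Lemma 3.10 of Seijo and Sen (2011), and so quotes the non-random version of the assertion being proved.

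Appendix A needs none of these results and extracts no subsequences. Convergence, finiteness of $Z_n$ and continuity of $\nabla\lambda_0$ all follow from the single inequality (A.1).

**Remark 2.** The two devices behind (A.1), an upper bound from the vertices of a cube and a lower bound by reflection through its center, come from the classical local Lipschitz argument. The principle that differentiability at one point controls the nearby sub-gradients of a single convex function is also classical; see Phelps (1993, Chapter 2). Reducing a statement about random convex functions to finitely many points is the strategy of Pollard (1991) and Niemiro (1992).

**Remark 3.** The bound (A.2) on $Z_n$ does not depend on which sub-gradients are selected. It uses differentiability only at points of $\Gamma$, and measurability only of the individual values $\lambda_n(\theta)$. Under these weaker conditions, the supremum of $\|s-\nabla\lambda_0(\theta)\|$ over all $\theta\in\Gamma$ and all sub-gradients $s$ of $\lambda_n$ at $\theta$ therefore tends to zero in outer probability. This conclusion does not involve the projection theorem.

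**Remark 4.** For part (a), Kemp cites Theorem 2.17 of Stinchcombe and White (1992), which likewise rests on the measurability of projections. This ingredient is unavoidable, because part (a) implies the projection theorem on $[0,1]\times\Omega$. Given $E\in\mathcal B([0,1])\otimes\mathcal F$, take $\Theta=\mathbb R^2$, $\Gamma=[0,1]\times\{0\}$, $\lambda_n(\theta)=|\theta_2|/n$, $\lambda_0=0$ and

$$\nabla^\dagger\lambda_n(\theta,\omega)=\begin{cases}n^{-1}(0,\operatorname{sgn}\theta_2),&\theta_2\ne0,\\ n^{-1}\big(0,\mathbb 1_E(\theta_1,\omega)\big),&\theta_2=0.\end{cases}$$

The hypotheses of Theorem 1 hold, and $nZ_n$ is the indicator of the projection of $E$ onto $\Omega$.

## 3. Relevance for Local Quadratic Expansions

Consider the setting of Pollard (1991) and Kemp (2020, Section 3). Let $Q_n$ be a finite random convex function on an open convex neighborhood of $\beta_0$, with measurable sub-gradient $\nabla^\dagger Q_n$. Suppose that there are random vectors $T_n$ and a non-random symmetric positive definite matrix $A_0$ such that

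$$\lambda_n(\psi)=Q_n(\beta_0+n^{-1/2}\psi)-Q_n(\beta_0)-\langle T_n,\psi\rangle$$

converges in probability to $\lambda_0(\psi)=\frac12\psi'A_0\psi$ for each $\psi\in\mathbb R^d$. Here the proof gives an explicit inequality.

Fix $r>0$ and cover a non-empty compact set $\Gamma$ by finitely many balls $B(x_j,r)$. For large $n$, $\lambda_n$ is defined on all the cubes $x_j+[-2r,2r]^d$. Let $\Delta_n$ be the largest value of $|\lambda_n-\lambda_0|$ at their centers and vertices. In the notation of Appendix A, $M_0\le2d\|A_0\|r$ and $M_n\le M_0+2\Delta_n/r$, where $\|A_0\|$ is the operator norm. Hence (A.2) gives

$$\sup_{\psi\in\Gamma}\left\|n^{-1/2}\nabla^\dagger Q_n(\beta_0+n^{-1/2}\psi)-T_n-A_0\psi\right\|\le8d\|A_0\|r+\frac{4\Delta_n}{r}. \tag{2}$$

Since $\Delta_n=o_p(1)$ for each fixed $r$, letting $n\to\infty$ and then $r\downarrow0$ recovers Kemp's uniform expansion of the sub-gradient.

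## 4. Conclusions

Near any point, the sub-gradients of a convex function are controlled by finitely many of its values. For random convex functions that converge point-wise in probability to a non-random differentiable limit, this fact and compactness suffice for uniform convergence of the sub-gradients on compact sets. The projection theorem is needed only to make the supremum measurable.

## Appendix A. Proof of Theorem 1

Write $\nabla^\dagger\lambda_0=\nabla\lambda_0$, so that the limit can be treated as the case $n=0$. Take $x\in\Theta$ and $r>0$ such that the cube $C=x+[-2r,2r]^d$ lies in $\Theta$. For $n\ge0$, define

$$h_n(y)=\lambda_n(y)-\lambda_n(x)-\langle\nabla\lambda_0(x),y-x\rangle,\qquad m_n(x,r)=\frac1r\max_{v\text{ a vertex of }C}h_n(v).$$

By differentiability, $m_0(x,r)\to0$ as $r\downarrow0$. Since $C$ has finitely many vertices, $m_n(x,r)$ is $\mathcal F$-measurable and converges in probability to $m_0(x,r)$ as $n\to\infty$.

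*First, a local bound.* Let $\theta\in B(x,r)$. The vector $w=\nabla^\dagger\lambda_n(\theta)-\nabla\lambda_0(x)$ is a sub-gradient of the convex function $h_n$ at $\theta$. Choose a unit vector $u$ with $\langle w,u\rangle=\|w\|$. Both $\theta+ru$ and $2x-\theta$ lie in $C$, and

$$r\|w\|\le h_n(\theta+ru)-h_n(\theta)\le h_n(\theta+ru)+h_n(2x-\theta)\le2r\,m_n(x,r).$$

The first inequality is (1). The second holds because $h_n(\theta)+h_n(2x-\theta)\ge2h_n(x)=0$. The third holds because every point of $C$ is a convex combination of its vertices. Thus, for every $n\ge0$ and every $\omega$,

$$\|\nabla^\dagger\lambda_n(\theta)-\nabla\lambda_0(x)\|\le2m_n(x,r),\quad\forall\theta\in B(x,r). \tag{A.1}$$

*Second, a covering.* Fix $\varepsilon>0$. For each $x\in\Gamma$, choose $r$ as above with $m_0(x,r)<\varepsilon/4$. Finitely many of the resulting balls $B(x_j,r_j)$ cover $\Gamma$. Put $M_n=\max_jm_n(x_j,r_j)$. On each ball, apply (A.1) with index $n$ and with index $0$. The triangle inequality gives

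$$Z_n\le2M_n+2M_0. \tag{A.2}$$

The right-hand side is a finite $\mathcal F$-measurable random variable that converges in probability to $4M_0<\varepsilon$. Hence $Z_n$ is finite, and $\{Z_n>\varepsilon\}$ is contained in an event of $\mathcal F$ whose probability tends to zero. This proves (b) once $Z_n$ is known to be $\mathcal F^u$-measurable.

*Third, measurability.* Taking $n=0$ and $r\downarrow0$ in (A.1) shows that $\nabla\lambda_0$ is continuous. For each real $t$, the set

$$\left\{(\theta,\omega)\in\Gamma\times\Omega:\|\nabla^\dagger\lambda_n(\theta,\omega)-\nabla\lambda_0(\theta)\|>t\right\}$$

therefore belongs to $\mathcal B(\mathbb R^d)\otimes\mathcal F$, by (i). Its projection onto $\Omega$ is $\{Z_n>t\}$, which lies in $\mathcal F^u$ by the projection theorem. This proves (a), and with it (b). ■
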